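# A Short Proof of Jia's Orthogonality Bound for IOMs(q)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jia bounded the inner products of the vectors generated by the incomplete orthogonalization methods IOMs(q) in terms of $\|A-A^H\|$ and the entries of the computed Hessenberg matrix, assuming $q\ge2$ and no breakdown. We give a short proof under the same assumptions. All the inner products are controlled by one increasing sequence that obeys a first-order recurrence. The coefficients left unspecified in Jia's theorem can then be taken to be powers of a single number, and the resulting bound cannot be improved by any constant factor. A projection argument gives a companion bound, involving $\|A\|$, for the angle between each new vector and the preceding Krylov subspace. We also derive Jia's relations between the residuals of IOMs(q) and FOM directly, for independent basis vectors and nonsingular projected matrices.

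**Key words.** unsymmetric, Krylov subspace, IOMs(q), FOM, truncated Arnoldi process, loss of orthogonality

**AMS(MOS) subject classifications.** 65F10

## 1 Introduction

Suppose that the linear system

$$Ax=b \tag{1}$$

is to be solved, with $A\in\mathbb C^{N\times N}$ nonsingular and not necessarily Hermitian. The full orthogonalization method (FOM) builds an orthonormal basis of a Krylov subspace. Its truncated form IOMs(q), due to Saad [5, 6], orthogonalizes each new vector against the last $q$ vectors only. For Hermitian $A$ and $q\ge2$ the truncation changes nothing. For other matrices the basis may lose orthogonality.

Jia [2] quantified this loss. His first main result [2, Theorem 2] states that, if $q\ge2$ and the process does not break down, then its vectors $v_i$ and Hessenberg matrix $\tilde H_m=(h_{ji})$ satisfy

$$|v_j^Hv_i|\le c_i\,\|A-A^H\|\,h_{i,i-1}^{-1}\qquad (i-j\ge q+1), \tag{2}$$

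$$c_i=1+\sum_{k=1}^{i-q-2}f_{k,i}(\tilde H_m)\Big(\prod_{l=i-k}^{i-1}h_{l,l-1}\Big)^{-1}. \tag{3}$$

Here $f_{k,i}(\tilde H_m)$ is some combination of products of $k$ entries of $\tilde H_m$, and the proof takes these entries in modulus. His second main result [2, Theorem 4] relates the residuals of IOMs(q) and FOM.

Jia's proof of (2) is the only one we know. It begins with a lemma that locates the nonzero terms of $v_i^HAv_j$, and then estimates two sums with different index ranges. This leads to a recursion for $c_{i+1}$ involving up to $q$ earlier constants and a maximum over $j$. The verification that the solution has the form (3) is left to the reader.

We show that this bookkeeping is unnecessary. Two zero entries of $\tilde H_m$ suffice to keep the diagonal of the Gram matrix out of the estimate. Moreover, the bound to be proved increases with $i$, so one number controls all earlier inner products. The recursion then has first order, and its solution is exactly (3), with $f_{k,i}$ a $k$th power.

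Like Jia, we start by expanding $v_j^H(A-A^H)v_i$. The analogous identity for the Lanczos process in finite precision is due to Paige [3] and Simon [7]; Chen [1] gives a recent simplified account of that theory. The idea of following one overall level of orthogonality also comes from Simon's work. Later comparisons of truncated and full methods include those of Simoncini and Szyld [8] and of Palitta, Schweitzer and Simoncini [4]. No result of these papers is assumed below.

Section 2 fixes the notation. In Section 3 we prove (2)–(3), show that our form of the bound is sharp, and treat angles and residuals. Section 4 contains concluding remarks.

## 2 FOM and IOMs(q)

We use the 2-norm and exact arithmetic. Let $x^*$ solve (1), let $x^{(0)}$ be an initial guess, and put $r^{(0)}=b-Ax^{(0)}$ and $\beta=\|r^{(0)}\|>0$. Fix $2\le q\le m$.

**Algorithm 1.** The incomplete orthogonalization process

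1. Put $v_1=r^{(0)}/\beta$.
2. For $i=1,\dots,m$, put $h_{ji}=v_j^HAv_i$ for $\max\{1,i-q+1\}\le j\le i$ and, summing over these $j$,
$$w_i=Av_i-\sum_j h_{ji}v_j,\qquad h_{i+1,i}=\|w_i\|,\qquad v_{i+1}=w_i/h_{i+1,i}.$$

The process *breaks down* at step $i$ if $w_i=0$. All remaining $h_{ji}$ are defined to be zero. We use three immediate properties:

$$Av_i=\sum_{k=1}^{i+1}h_{ki}v_k, \tag{4}$$

$$h_{ji}=h_{ij}=0\quad\text{for } j\le i-q, \tag{5}$$

$$v_j^Hv_i=\delta_{ij}\quad\text{for }|i-j|\le q. \tag{6}$$

In (5), $h_{ji}$ vanishes by truncation and $h_{ij}$ vanishes because $i\ge j+2$. Property (6) follows by induction: the vectors in the sum of Step 2 are orthonormal, so $w_i$ is orthogonal to each of them.

Write $V_m=(v_1,\dots,v_m)$, $B_m=V_m^HV_m$ and $\tilde H_m=(h_{ji})_{j,i=1}^m$. Let $\pi_k$ be the orthogonal projector on the Krylov subspace $\mathcal K_k=\operatorname{span}\{v_1,\dots,v_k\}$, with $\pi_0=0$. In matrix form, (4) reads

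$$AV_m=V_m\tilde H_m+w_me_m^H. \tag{7}$$

The iterate of IOMs(q) is $\tilde x^{(m)}=x^{(0)}+V_m\tilde y^{(m)}$, where $\tilde H_m\tilde y^{(m)}=\beta e_1$. Its residual is denoted by $\tilde r^{(m)}$.

The iterate of FOM is $x^{(m)}=x^{(0)}+V_my^{(m)}$, where the residual $r^{(m)}$ is required to be orthogonal to $\mathcal K_m$. Suppose that $V_m$ has full column rank, and let $V_m^+=B_m^{-1}V_m^H$. The requirement then becomes $\hat H_my^{(m)}=\beta e_1$, where by (7)

$$\hat H_m=V_m^+AV_m=\tilde H_m+s_me_m^H,\qquad s_m=V_m^+w_m. \tag{8}$$

Relations (6) and (8) are Saad's [5, 6].

## 3 Loss of orthogonality and comparison with FOM

Put $\varepsilon=\|A-A^H\|$. When Algorithm 1 does not break down, define for $\eta\ge0$ the numbers $d_i=d_i(\eta)$ by

$$d_1=\dots=d_{q+1}=0,\qquad h_{i+1,i}\,d_{i+1}=\varepsilon+\eta\,d_i\quad(q+1\le i\le m). \tag{9}$$

Repeated substitution gives, for $q+2\le i\le m+1$,

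$$d_i=c_i\,\varepsilon\,h_{i,i-1}^{-1},\qquad c_i=1+\sum_{k=1}^{i-q-2}\eta^k\Big(\prod_{l=i-k}^{i-1}h_{l,l-1}\Big)^{-1}. \tag{10}$$

**Theorem 1** *Assume that $q\ge2$ and that Algorithm 1 does not break down. Let $\eta$ be any upper bound for the sum of the moduli of the entries in any two distinct columns of $\tilde H_m$. Then*

$$|v_j^Hv_i|\le d_i(\eta)\qquad(1\le j<i\le m+1). \tag{11}$$

*In particular, (2) and (3) hold with $f_{k,i}(\tilde H_m)=\big(\sum_{j,l=1}^m|h_{jl}|\big)^k$, the sum of all products of $k$ moduli of entries of $\tilde H_m$.*

*Proof.* For $i<m$ we have $h_{i+1,i}\le\eta$, so (9) gives $d_1\le\dots\le d_m$.

By (6), the claim holds for $i\le q+1$. Suppose that it holds up to some $i$ with $q+1\le i\le m$. Then every off-diagonal entry of $V_i^HV_i$ has modulus at most $d_i$. By (6), it remains to bound $v_j^Hv_{i+1}$ for $j\le i-q$. Applying (4) to $Av_i$ and $Av_j$ gives

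$$v_j^H(A-A^H)v_i=h_{i+1,i}\,v_j^Hv_{i+1}+\sum_{k=1}^{i}\big(h_{ki}\,v_j^Hv_k-\bar h_{kj}\,v_k^Hv_i\big). \tag{12}$$

The only diagonal entries of $V_i^HV_i$ in the sum have coefficients $h_{ji}$ and $\bar h_{ij}$, which vanish by (5). Hence the sum has modulus at most $\eta d_i$, and

$$h_{i+1,i}\,|v_j^Hv_{i+1}|\le\varepsilon+\eta d_i=h_{i+1,i}\,d_{i+1}.$$

This proves (11). The last assertion is (10) with $\eta=\sum_{j,l=1}^m|h_{jl}|$. $\square$

Jia's estimate for the Gram matrix [2, Theorem 3] now follows without case distinctions.

**Corollary 1** *Under the assumptions of Theorem 1, if $q<m$, every singular value $\sigma$ of $B_m$ satisfies $|\sigma-1|\le(m-q-1)\,d_m(\eta)$.*

*Proof.* By (6) and (11), each row of $B_m-I$ has at most $m-q-1$ nonzero entries, each of modulus at most $d_m$. An eigenvalue is bounded in modulus by the largest absolute row sum, and the singular values of $B_m$ are its eigenvalues. $\square$

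**Remarks.**

1. Theorem 1 has exactly the hypotheses of [2, Theorem 2]. It covers $i=m+1$, and it requires neither small $\varepsilon$ nor linearly independent vectors. Another admissible choice is $\eta=2\|\tilde H_m\|_1$.

2. The statement in [2] does not specify $f_{k,i}$. The numbers defined recursively in its proof can be smaller than (10) for a particular matrix. They are recovered by bounding each nonzero term of the sum in (12) separately.

3. The proof applies to more general truncations. Suppose that step $i$ subtracts from $Av_i$ its orthogonal projection on the span of any selection from $v_1,\dots,v_i$. Require only that the selection contain $v_{i-1}$ and $v_i$, and that it be complete when $i\le q$. For each $j\le i$, either $v_j^Hv_{i+1}=0$ or $h_{ji}=h_{ij}=0$, so (11) follows as before.

The next example shows that the closed form (10) loses nothing in the worst case.

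**Example.** Let $2\le q<m$ and $N=m+1$. Let $T$ be real symmetric tridiagonal, with diagonal $(L,0,\dots,0)$, $L>0$, and with fixed subdiagonal entries $T_{l,l-1}=t_l>0$. Expansion along the first row shows that $T$ is nonsingular. Take

$$A=T+\varepsilon\,e_1e_{q+1}^H,\qquad v_1=e_1,$$

so that $\|A-A^H\|=\varepsilon$.

For $\varepsilon=0$, Algorithm 1 gives $v_k=e_k$ and $h_{jk}=T_{jk}$. By continuity, for small $\varepsilon>0$ the matrix $A$ is nonsingular and there is no breakdown. Divide (12) by $\varepsilon$ and let $\varepsilon\to0$. Induction on $i$ shows that the limits $g_{ji}=\lim v_j^Hv_i/\varepsilon$ exist for $j<i$. They vanish for $i-j\le q$, and for $j\le i-q$ they satisfy

$$t_{i+1}g_{j,i+1}=\delta_{j1}\big(\delta_{i,q+1}+Lg_{1i}\big)+t_jg_{j-1,i}+t_{j+1}g_{j+1,i}-t_ig_{j,i-1},$$

where the term $t_jg_{j-1,i}$ is absent for $j=1$. Thus, for $i\ge q+2$, each $g_{ji}$ is a polynomial in $L$ of degree at most $i-q-2$, and the leading term of $g_{1i}$ is

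$$\frac{L^{\,i-q-2}}{t_{q+2}\cdots t_i}.$$

The number $\eta=\sum_{j,l=1}^m|h_{jl}|$ tends to $L+2(t_2+\dots+t_m)$. By (10), $\lim d_i(\eta)/\varepsilon$ is a polynomial in $L$ with the same leading term. Therefore

$$\lim_{L\to\infty}\ \lim_{\varepsilon\to0}\ \frac{|v_1^Hv_i|}{d_i(\eta)}=1\qquad(q+2\le i\le m+1).$$

Consequently, for each $q$ and $i\ge q+2$, the right-hand side of (11) cannot be multiplied by any constant less than one.

The comparison with FOM depends on the angle between $v_{m+1}$ and the whole subspace $\mathcal K_m$. The sequence (9) also controls this angle, by an argument that uses neither (12) nor the Gram matrix. The constant now involves $\|A\|$, so this result complements Theorem 1.

**Theorem 2** *Assume that $q\ge2$ and that Algorithm 1 does not break down. Then*

$$\|\pi_{i-1}v_i\|\le d_i(3\|A\|)\qquad(1\le i\le m+1). \tag{13}$$

*Proof.* Put $\theta_k=\|\pi_{k-1}v_k\|$. By (6), $\theta_k=0$ for $k\le q+1$. Let $q+1\le i\le m$ and $W=\operatorname{span}\{v_{i-q+1},\dots,v_i\}$. The vector $\pi_iw_i$ is orthogonal to $W$ and differs from $\pi_iAv_i$ by an element of $W$. Hence

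$$h_{i+1,i}\,\theta_{i+1}=\operatorname{dist}(\pi_iAv_i,W).$$

Write

$$\pi_iAv_i=\pi_{i-2}Av_i+(\pi_{i-1}-\pi_{i-2})Av_i+(\pi_i-\pi_{i-1})Av_i .$$

Any $x$ in the range of $\pi_k-\pi_{k-1}$ is a multiple of $(I-\pi_{k-1})v_k$, and so lies at distance $\theta_k\|x\|$ from the line spanned by $v_k$. Since $v_{i-1},v_i\in W$, the last two terms lie within $\|A\|\theta_{i-1}$ and $\|A\|\theta_i$ of $W$, respectively.

For the first term, $A\mathcal K_{i-2}\subseteq\mathcal K_{i-1}$ gives $\pi_{i-2}A^H=\pi_{i-2}A^H\pi_{i-1}$, whence $\|\pi_{i-2}Av_i\|\le\varepsilon+\|A\|\theta_i$. Altogether,

$$h_{i+1,i}\,\theta_{i+1}\le\varepsilon+\|A\|(2\theta_i+\theta_{i-1}).$$

Because $h_{k+1,k}\le\|A\|$ for all $k$, the sequence $d_k(3\|A\|)$ is nondecreasing. Induction and (9) now give (13). $\square$

We turn to Jia's second main result [2, Theorem 4]. Its original proof applies the Sherman–Morrison formula twice. It is enough to compare the two small linear systems.

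**Theorem 3** *Assume that Algorithm 1 does not break down before step $m$.*

1. *If $\tilde y^{(m)}$ exists, then $\tilde r^{(m)}=-w_m\,e_m^H\tilde y^{(m)}$.*

2. *If $y^{(m)}$ exists, then $r^{(m)}=-(I-\pi_m)w_m\,e_m^Hy^{(m)}$.*

3. *If $V_m$ has full column rank and $\tilde H_m$, $\hat H_m$ are nonsingular, then*
$$\kappa:=\frac{e_m^H\tilde y^{(m)}}{e_m^Hy^{(m)}}=1+e_m^H\tilde H_m^{-1}s_m=\frac1{1-e_m^H\hat H_m^{-1}s_m}. \tag{14}$$
*If also $w_m\notin\mathcal K_m$, then*
$$\|\tilde r^{(m)}\|=\frac{|\kappa|}{\|(I-\pi_m)v_{m+1}\|}\,\|r^{(m)}\|. \tag{15}$$

4. *If the process breaks down at step $m$, then $\tilde x^{(m)}=x^*$ whenever $\tilde y^{(m)}$ exists. It does exist if $V_m$ has full column rank.*

*Proof.* Parts 1 and 2. By (7), every vector $y$ satisfies

$$r^{(0)}-AV_my=V_m(\beta e_1-\tilde H_my)-w_me_m^Hy.$$

Taking $y=\tilde y^{(m)}$ gives Part 1. For Part 2, take $y=y^{(m)}$ and apply $I-\pi_m$, which fixes $r^{(m)}$ and annihilates $V_m$.

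Part 3. Omit the superscripts. By (8), the equation $\tilde H_m\tilde y=\hat H_my$ can be written in the two forms

$$\tilde y-y=\tilde H_m^{-1}s_m\,(e_m^Hy),\qquad \tilde y-y=\hat H_m^{-1}s_m\,(e_m^H\tilde y).$$

Neither $e_m^H\tilde y$ nor $e_m^Hy$ is zero. Indeed, both matrices are Hessenberg with nonzero subdiagonal, so back substitution in rows $m,\dots,2$ would otherwise give a zero solution, contrary to $\beta>0$. Taking last components proves (14). Parts 1 and 2 give $(I-\pi_m)\tilde r^{(m)}=\kappa\,r^{(m)}$. Since $\tilde r^{(m)}$ is a multiple of $v_{m+1}$, taking norms proves (15).

Part 4. If $w_m=0$, Part 1 gives $\tilde r^{(m)}=0$. If also $V_m$ has full column rank, then so does $AV_m=V_m\tilde H_m$, and $\tilde H_m$ is nonsingular. $\square$

The independence assumptions in Part 3 are implicit in [2], whose formulas contain $B_m^{-1}$ and divide by $\|(I-\pi_m)v_{m+1}\|$. We state them because they do not follow from the absence of breakdown. For instance, if $A$ is $2I$ plus the cyclic shift of order $q+1$ and $v_1=e_1$, then $h_{q+2,q+1}=1$ and $v_{q+2}=v_1$.

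Theorem 2 supplies a sufficient condition. If there is no breakdown and $d=d_{m+1}(3\|A\|)<1$, then $v_1,\dots,v_{m+1}$ are independent, and the denominator in (15) is at least $\sqrt{1-d^2}$.

## 4 Conclusions and remarks

For $q\ge2$ and in the absence of breakdown, Jia's bound follows from the identity (12), the two zero entries (5), and the monotonicity of the sequence (9). The argument makes the coefficients explicit and extends to variable truncation. The residual relations, under the assumptions of Theorem 3, come from reading one equation in two ways.

The bounds can grow geometrically with $i$, and they carry no information once they exceed one. The example shows that this growth does occur to first order in $\|A-A^H\|$. A substantially better estimate would therefore need further information about $A$ or the starting vector.

## References

[1] T. Chen, *A simple stability analysis of the Lanczos algorithm in finite precision arithmetic*, arXiv:2608.21268, 2026.

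[2] Z. Jia, *On IOMs(q): Incomplete orthogonalization methods for large unsymmetric linear systems*, Preprint, University of Bielefeld. Theorem numbers refer to this version. See also Numer. Linear Algebra Appl., 3 (1996), pp. 491–512.

[3] C. C. Paige, *Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix*, J. Inst. Math. Appl., 18 (1976), pp. 341–349.

[4] D. Palitta, M. Schweitzer and V. Simoncini, *Sketched and truncated polynomial Krylov methods: Evaluation of matrix functions*, arXiv:2306.06481, 2023.

[5] Y. Saad, *Krylov subspace methods for solving large unsymmetric linear systems*, Math. Comp., 37 (1981), pp. 105–126.

[6] Y. Saad, *Practical use of some Krylov subspace methods for solving indefinite and nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., 5 (1984), pp. 203–228.

[7] H. D. Simon, *The Lanczos algorithm with partial reorthogonalization*, Math. Comp., 42 (1984), pp. 115–142.

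[8] V. Simoncini and D. B. Szyld, *The effect of non-optimal bases on the convergence of Krylov subspace methods*, Numer. Math., 100 (2005), pp. 711–733.
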